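\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dH}{\mathrm{d}_H}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{On the Number of Codewords Needed to Prove\\ the Griesmer Bound for Systematic Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the Griesmer bound for systematic codes can be proved by Bellini's method, which inspects only the codewords of a fixed set of messages. Fix a prime power $q$, let $\ell=\log_q d$, and let $s$ be the sum of the $q$-ary digits of $d-1$. We show that, as $d\to\infty$ and uniformly in the dimension $k\ge\ell$, the least number $W$ of messages needed satisfies
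\[
qd/W=\max\{0,\ s-F_q(\ell/k)\,\ell\}+o(\ell),
\]
where $F_q$ is given by an entropy optimization. If the dimension may be chosen freely, then $qd/W=s+O(1)$. In the binary case, six messages suffice if and only if $d\le 8$.
\end{abstract}

\section{Introduction}

Bellini \cite{Bel} proved the Griesmer bound for systematic codes of distance $d\le\max\{q,4\}$, and for binary systematic codes of distance $d\le6$. His arguments are local: the contradiction comes from the codewords of at most six prescribed messages. Guerrini, Meneghetti and Sala \cite{GMS} extended the bound to $d\le 2q$ and to some infinite families of distances, and found binary systematic codes that violate it. Alderson \cite{Ald} proved it for all codes of size $q^k$ when $d\le q^2$, and for binary ones when $d\le 8$.

Those papers ask when the bound is true. In this article we ask how many messages a local proof needs, a question that does not seem to have been studied. We consider dimensions $k\ge\log_q d$, where the redundancy asserted by the bound no longer depends on $k$.

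Sections \ref{sec:small} and \ref{sec:binary} give exact answers for small $d$. In Section \ref{sec:free} we show that, for fixed $q$, the largest distance that $M$ messages can handle is $(1-1/q+o(1))M\log_q M$. The main result, Theorem \ref{thm:main}, adds the dependence on $k$ and exhibits a sharp threshold. For example, take $q=2$ and $k=\lceil\kappa\log_2 d\rceil$ with $\kappa\ge1$ fixed. For almost all $d$, a proof with $O(d/\log d)$ messages exists exactly when $\kappa>\kappa_2\approx 11.25$.

The asymptotic upper bounds come from Plotkin's averaging argument. The work lies in the lower bounds, where \emph{every} sufficiently small set of messages has to be encoded with fewer check symbols than the Griesmer bound allows.

\section{The Griesmer bound and its witnesses}

Throughout, $q$ is a fixed prime power, implied constants may depend on $q$, and $\dH$ is the Hamming distance.

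\begin{theorem}[Griesmer bound \cite{Gri,SS}]
A linear code over $\F_q$ of dimension $k$ and distance at least $d$ has length at least
\[
g_q(k,d)=\sum_{i=0}^{k-1}\left\lceil\frac d{q^i}\right\rceil .
\]
\end{theorem}

We always assume $d\ge2$ and $k\ge\ell:=\log_q d$, and we write $s$ for the sum of the $q$-ary digits of $d-1$. Then
\[
\rho(d):=g_q(k,d)-k=\sum_{i\ge0}\left\lfloor\frac{d-1}{q^i}\right\rfloor=\frac{q(d-1)-s}{q-1}.
\]

A \emph{block} of length $r$ on a finite set $S$ is a map $c:S\to\F_q^r$. Its coordinate functions are its \emph{columns}.

\begin{definition}
A set of messages $S\subseteq\F_q^k$ is a \emph{witness} for $d$ if every block $c$ on $S$ with
\begin{equation}\label{eq:dist}
\dH(x,y)+\dH(c(x),c(y))\ge d\qquad\text{for all distinct }x,y\in S
\end{equation}
has length at least $\rho(d)$. Let $W_q(k,d)$ be the least size of a witness, or $\infty$ if there is none, and let $W_q(d)=\min_{k\ge\ell}W_q(k,d)$.
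\end{definition}

The Griesmer bound holds for systematic codes of dimension $k$ and distance at least $d$ if and only if $W_q(k,d)<\infty$. A superset of a witness is a witness, and $W_q(k,d)$ is non-increasing in $k$. We put $1/\infty=0$.

The \emph{correlation} of a block $c$ of length $r$ is
\[
\Gamma(x,y)=\sum_{i=1}^r\bigl(q\,\one[c_i(x)=c_i(y)]-1\bigr)=(q-1)r-q\,\dH(c(x),c(y)).
\]
Correlations add when blocks are juxtaposed. Replacing the symbols by the vertices of a regular simplex shows that $\Gamma$ is the Gram matrix of vectors in $\R^{(q-1)r}$. A column with symbol frequencies $m_\alpha$ contributes $q\sum m_\alpha^2-|S|^2$ to the sum of all entries of $\Gamma$. Hence
\begin{equation}\label{eq:pos}
\sum_{x,y\in S}\Gamma(x,y)\ge0,
\end{equation}
with equality only if each column is \emph{balanced}, that is, takes all $q$ values equally often.

The \emph{simplex block} on $\F_q^j$ has one column from each class of proportional nonzero linear forms. Its length is $[j]:=(q^j-1)/(q-1)$, its distance is $q^{j-1}$, and its correlation is $q^j\,\one[x=y]-1$.

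Finally, put
\[
r_0=\rho(d)-1,\qquad \sigma=s+2q-1,\qquad \delta(S)=\frac1{|S|^2}\sum_{x,y\in S}\dH(x,y),
\]
so that $(q-1)r_0=qd-\sigma$. Part (b) of the next lemma is Plotkin's argument with unequal distance requirements, as in \cite[Lemma 1]{LBWY}.

\begin{lemma}\label{lem:crit}
Let $S\subseteq\F_q^k$ have size $M\ge1$.
\begin{enumerate}
\item[(a)] $S$ is not a witness if and only if some block of length $r_0$ on $S$ satisfies $\Gamma(x,y)\le q\,\dH(x,y)-\sigma$ for all $x\ne y$.
\item[(b)] If $qd/M<\sigma-q\,\delta(S)$, then $S$ is a witness.
\end{enumerate}
\end{lemma}

\begin{proof}
A block of length less than $\rho(d)$ can be padded to length $r_0$, and then \eqref{eq:dist} is the inequality in (a). Such a block has $\Gamma(x,x)=qd-\sigma$. So \eqref{eq:pos} gives $0\le M^2(q\,\delta(S)-\sigma)+Mqd$, which proves (b).
\end{proof}

\section{The case $d\le 2q$}\label{sec:small}

\begin{lemma}\label{lem:family}
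If $k\ge2$ and $d=aq^{k-2}$ for an integer $a$ with $q<a\le2q$, then $W_q(k,d)=q^{k-1}+1$.
\end{lemma}

\begin{proof}
Here $g_q(k,d)=a[k-1]+2$. Suppose $|S|\le q^{k-1}$. Encode $S$ by the simplex block on $\F_q^k$, which contains the $k$ message coordinates. Then inject $S$ into $\F_q^{k-1}$ and append $a-q$ copies of the simplex block there. The result has distance $d$ and total length $a[k-1]+1$, so $S$ is not a witness.

Now let $S$ consist of the hyperplane $x_k=0$ and the unit vector $e_k$. Suppose it has a systematic encoding of total length $a[k-1]+1$ and distance at least $d$. On the hyperplane, the $a[k-1]$ columns other than $x_k$ have correlation $a(q^{k-1}-1)$ on the diagonal and at most $-a$ off it. Equality therefore holds in \eqref{eq:pos}, and these columns are balanced on the hyperplane. The mean distance from the codeword of $e_k$ to the other codewords is then
\[
1+(1-1/q)\,a[k-1]=d+1-a/q<d,
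\]
a contradiction.
\end{proof}

\begin{theorem}\label{thm:small}
$W_q(d)=2$ for $2\le d\le q$, and $W_q(d)=q+1$ for $q<d\le2q$.
\end{theorem}

\begin{proof}
If $d\le q$ then $\rho(d)=d-1\ge1$, so two messages at distance $1$ form a witness and a single message does not. If $d>q$ then $\rho(d)\ge d$, while any $q$ messages can be given distinct constant check vectors of length $d-1$. Thus $W_q(d)\ge q+1$, and Lemma \ref{lem:family} with $k=2$ gives equality for $d\le2q$.
\end{proof}

\section{The case $q=2$ and $d=5,6,7,8$}\label{sec:binary}

\begin{theorem}
$W_2(d)=5$ for $5\le d\le8$, and $W_2(d)\ge7$ for every $d\ge9$.
\end{theorem}

\begin{proof}
For even $d\ge4$ we have $\rho(d)=\rho(d-1)+1$. Adding an overall parity bit, or deleting a check bit, shows that $d$ and $d-1$ have the same witnesses. So let $d$ be even.

Take the messages $000,001,010,011,101$ used in \cite{Bel}. Their ten distances sum to $16$, and a check column adds at most $6$ to this sum. Hence \eqref{eq:dist} forces $10d\le16+6r$, where $r$ is the length of the block. This gives $r\ge8=\rho(6)$ for $d=6$ and $r\ge11=\rho(8)$ for $d=8$.

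For the lower bounds put $D=d-2$, so that
\[
\rho(d)\ge1+3D/2+\lfloor D/4\rfloor+\lfloor D/8\rfloor.
\]
One parity bit puts all messages at distance at least $2$. It is then enough to append distinct words of any code of distance $D$.

For four messages use $D/2$ copies of the $[3,2,2]$ code. This takes $1+3D/2$ check bits, which is less than $\rho(d)$ when $d\ge6$.

For six messages and $D\ge8$, write $D=6i+4j$ with $i\ge0$ and $0\le j\le2$. The ten splittings of six points into two triples give six words of length $10$ and distance $6$. Use $i$ copies of this code and $j$ copies of the $[7,3,4]$ code. The number of check bits is at most
\[
1+\frac{5D+2}3<1+\frac{3D}2+\frac{D+2}4\le\rho(d).\qedhere
\]
\end{proof}

\section{The case of unrestricted dimension}\label{sec:free}

We need codes within a constant of the Plotkin bound. We build them from power residues, in the manner of Paley and Sidel'nikov \cite{Sid}, and juxtapose them as Levenshtein did \cite{Lev}. Adjusting the length with sums of primes is an idea from de Launey's work on partial Hadamard matrices \cite{deL}.

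\begin{lemma}\label{lem:cyc}
If $P\equiv1\pmod q$ is prime, there is a block of length $qP$ on $P$ points with $\Gamma(x,y)=-q(q-1)$ for all $x\ne y$.
\end{lemma}

\begin{proof}
Label the alphabet by $\Z/q\Z$ and let $\chi:\F_P^*\to\Z/q\Z$ be a surjective homomorphism. In column $(t,\alpha)\in\F_P\times\Z/q\Z$, give $x\in\F_P$ the symbol $\chi(t-x)$ if $t\ne x$, and $\alpha$ if $t=x$.

Let $x\ne y$. As $t$ runs over $\F_P\setminus\{x,y\}$, the ratio $(t-x)/(t-y)$ runs over $\F_P\setminus\{0,1\}$. These $t$ give $q\bigl((P-1)/q-1\bigr)$ agreements, and $t=x$ and $t=y$ give one each. So $\Gamma(x,y)=q(P+1-q)-qP$.
\end{proof}

We use two classical facts about primes.
\begin{enumerate}
\item[(P1)] For large $M$ there is a prime $P\equiv1\pmod{2q}$ with $M\le P\le M+M/(\log M)^2$. This follows from the prime number theorem for a fixed progression, with its usual error term \cite{Dav}.
\item[(P2)] Every large $N\equiv3\pmod{2q}$ is a sum of three primes that are congruent to $1$ modulo $2q$ and at least $N/4$. This form of Vinogradov's theorem follows, for instance, from \cite[Corollary 1.7]{GT}. Apply it to the forms $2qn_1+1$, $2qn_2+1$ and $N-2-2q(n_1+n_2)$, which have no local obstruction, on the triangle where all three are at least $N/4$.
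\end{enumerate}

\begin{lemma}\label{lem:fill}
There is a constant $C_0=C_0(q)$ with the following property. If $M$ is large and $6qM\le n\le M(\log M)^2$, then some block of length $n$ on $M$ points has
\[
\Gamma(x,y)\le-(q-1)n/M+C_0\qquad\text{for all }x\ne y.
\]
\end{lemma}

\begin{proof}
Take $P$ from (P1) and put $t=\lfloor n/(qP)\rfloor-5\ge0$. Write $n=tqP+qN+n'$ with $N\equiv3\pmod{2q}$ and $0\le n'<2q^2$. Then $N\ge5P-2q\ge4M$. By (P2), $N=P_1+P_2+P_3$ with primes $P_i\ge M$ congruent to $1$ modulo $q$.

Juxtapose $t$ blocks of Lemma \ref{lem:cyc} for $P$ and one for each $P_i$, all restricted to $M$ points, and add $n'$ constant columns. Off the diagonal, $\Gamma\le-q(q-1)(t+3)+2q^2(q-1)$. Finally, (P1) and the upper bound on $n$ give $t+3\ge n/(qP)-3\ge n/(qM)-4$.
\end{proof}

\begin{theorem}\label{thm:free}
For all $d\ge2$ we have $W_q(d)\le2qd$, and $W_q(d)\le\lceil qd/(s-1)\rceil$ if $s\ge2$. Moreover
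\[
\frac{qd}{W_q(d)}=s+O(1).
\]
In particular, $W_q(d)$ has order $d/s$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:small} we may assume $d\ge3$, so that $r_0\ge1$. Let $S$ consist of $M$ unit vectors $e_1,\dots,e_M$, in a sufficiently large dimension. If $S$ is not a witness, Lemma \ref{lem:crit}(a) gives $M$ nonzero vectors in $\R^{(q-1)r_0}$ with pairwise inner products at most $2q-\sigma=1-s\le0$. There are at most $2(q-1)r_0<2qd$ such vectors \cite{Ran}, which proves the first bound.

Since $\delta(S)<2$, Lemma \ref{lem:crit}(b) shows that $S$ is a witness whenever $qd/M\le s-1$. This is the second bound. As $s=O(\log d)$, it implies $qd/W_q(d)\ge s-O(1)$.

Conversely, let $C=C_0+7q^2$ and $M=\lfloor qd/(s+C)\rfloor$. For large $d$, Lemma \ref{lem:fill} applies with $n=r_0$. On any $M$ messages it gives a block with
\[
\Gamma(x,y)\le-(qd-\sigma)/M+C_0\le-(s+C)+1+C_0\le-\sigma\qquad(x\ne y).
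\]
By Lemma \ref{lem:crit}(a) we get $W_q(d)>M$, and so $qd/W_q(d)<s+C$.
\end{proof}

\begin{corollary}
As $M\to\infty$, the largest $d$ with $W_q(d)\le M$ is $(1-1/q+o(1))\,M\log_qM$.
\end{corollary}

\begin{proof}
If $W_q(d)\le M$ then $qd/M\le s+O(1)\le(q-1)\log_qd+O(1)$, which gives the upper bound. For the lower bound let $j=\lfloor\log_qM\rfloor$, and let $d$ be the largest multiple of $q^j$ not exceeding $M((q-1)j-1)/q$. Then $s\ge(q-1)j$, so $qd/(s-1)\le M$.
\end{proof}

\section{The case of a given dimension $k\ge\log_q d$}\label{sec:main}

The witnesses of Section \ref{sec:free} have bounded average distance. When $k$ has order $\log d$, a set of $d^{1-o(1)}$ messages has average distance of order $\log d$, and this competes with the digit sum $s$.

For a probability vector $\pi$ on $\F_q$, let $H(\pi)$ be its entropy in base $q$, and let $\|\pi\|$ be its Euclidean norm. Let $\mathcal K\subset\R^2$ be the convex hull of the points $(H(\pi),1-\|\pi\|^2)$. For $0\le h\le1$ define
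\[
\Delta(h)=\min\{y:(h,y)\in\mathcal K\},\qquad F_q(h)=\frac{q\,\Delta(h)}h\quad(h>0),\qquad F_q(0)=0.
\]
Since $\mathcal K$ is compact and convex, $\Delta$ is continuous and convex. Also $\Delta(0)=0$, $\Delta(1)=1-1/q$, and $\Delta(h)>0$ for $h>0$. Taking $\pi=(1-\tau,\tau,0,\dots,0)$ with $\tau\to0$ shows that $\Delta(h)=o(h)$ as $h\to0$. It follows that $\Delta$ and $F_q$ are continuous and strictly increasing, with $F_q(1)=q-1$.

For $q=2$ write $H_2$ for the binary entropy function. The curve $(H_2(\tau),2\tau(1-\tau))$, $0<\tau\le1/2$, is already convex, because its slope is proportional to $(1-2\tau)/\operatorname{artanh}(1-2\tau)$. Thus
\[
F_2(H_2(\tau))=\frac{4\tau(1-\tau)}{H_2(\tau)}.
\]

\begin{theorem}\label{thm:main}
Fix a prime power $q$. As $d\to\infty$, uniformly in $k\ge\ell=\log_qd$,
\[
\frac{qd}{W_q(k,d)}=\max\bigl\{0,\ s-F_q(\ell/k)\,\ell\bigr\}+o(\ell).
\]
\end{theorem}

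We first prove three lemmas and an encoding theorem. The first lemma is the known asymptotic solution of the minimum average distance problem, see Ahlswede and Alth\"ofer \cite{AA}. We include its short proof.

\begin{lemma}\label{lem:avg}
Every nonempty $S\subseteq\F_q^k$ satisfies $\delta(S)\ge k\,\Delta(k^{-1}\log_q|S|)$. For each $1\le M\le q^k$, some set of size $M$ attains this bound up to $o(k)$, uniformly in $M$.
\end{lemma}

\begin{proof}
Let $\pi_i$ be the distribution of the $i$th coordinate of a uniform element of $S$. Then $\delta(S)=\sum_i(1-\|\pi_i\|^2)$ and $\log_q|S|\le\sum_iH(\pi_i)$. This gives the bound.

For the converse put $h'=\min\{1,k^{-1}\log_qM+k^{-1/2}\}$. If $h'=1$ let $S'=\F_q^k$. Otherwise write $(h',\Delta(h'))$ as a convex combination, with weights $\lambda_j$, of the points of at most three distributions $\pi_j$. Split the coordinates into parts of sizes $\lambda_jk+O(1)$. On part $j$ fix a composition within $O(1)$ of $\lambda_jk\pi_j$, and let $S'$ consist of all words with these compositions.

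In both cases $\log_q|S'|\ge h'k-O(\log k)$, $|S'|\ge M$ for large $k$, and $\delta(S')=k\Delta(h')+O(1)$. For a random $M$-subset $S$ of $S'$, the expectation of $\delta(S)$ is at most $\delta(S')$. The uniform continuity of $\Delta$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:fibre}
Let $P\equiv1\pmod q$ be prime, and let $v:S\to\F_q^j$ have fibres of size at most $P$. There is a block of length $q^{j+1}P$ on $S$ with
\[
\Gamma(x,y)=-q^{j+1}(q-1)\,\one[v(x)=v(y)]\qquad(x\ne y).
\]
\end{lemma}

\begin{proof}
Give the elements of each fibre distinct words $c(x)\in\F_q^{qP}$ from Lemma \ref{lem:cyc}. Take the columns $x\mapsto w\cdot v(x)+c_i(x)$ for $w\in\F_q^j$ and $1\le i\le qP$. If $v(x)\ne v(y)$, then for each $i$ exactly $q^{j-1}$ vectors $w$ give an agreement, so $\Gamma(x,y)=0$. If $v(x)=v(y)$, the correlation of $c$ is multiplied by $q^j$.
\end{proof}

The next lemma modifies a repeated simplex block. The correlation of equal labels drops, and the cost falls on only $q-1$ other labels per label. It is essential that the cost does not depend on the number of labels. The proof follows the signed design method of Graver and Jurkat \cite{GJ} and Wilson \cite{Wil}.

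Call two distinct elements of $\F_q^a$ \emph{partners} if they agree in their first $a-1$ coordinates.

\begin{lemma}\label{lem:trade}
Let $a\ge2$. For every sufficiently large integer $B$ there is a block $G$ on $\F_q^a$ whose correlation is that of $B$ copies of the simplex block plus
\[
-2q(q-1)\,\one[v=v']+2q\,\one[v,v'\text{ are partners}].
\]
In particular, $G$ is shorter than these $B$ copies.
\end{lemma}

\begin{proof}
Let $T=q^a$ and number the elements of $\F_q^a$ as $1,\dots,T$. For a balanced column $f$, let $A_f$ be its $T\times T$ correlation matrix. It has diagonal entries $q-1$ and zero row sums.

Given distinct $i,j,i',j'$, choose a balanced $f$ with $f(i)=f(i')=0$ and $f(j)=f(j')=1$. Form $f_1$ by exchanging the values at $i,j$, form $f_2$ by exchanging those at $i',j'$, and form $f_3$ by doing both. Then
\[
A_f-A_{f_1}-A_{f_2}+A_{f_3}=2q\,Q_{ij,i'j'},
\]
where $Q_{ij,i'j'}$ is the sum of $(e_i-e_j)(e_{i'}-e_{j'})^{\top}$ and its transpose.

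Every symmetric integer matrix $Z$ with zero diagonal and zero row sums is an integer combination of the matrices $Q$. Indeed, for distinct $i,j\ge3$, a multiple of $Q_{i1,j2}$ clears the entry $(i,j)$ and otherwise changes only rows and columns $1$ and $2$. After all these steps, $Z_{i1}=-Z_{i2}$ for $i\ge3$. For $i\ge4$, a multiple of $Q_{12,i3}$ clears both of these entries. What remains is supported on $\{1,2,3\}^2$, and its zero row sums force it to vanish.

Let $\Pi$ be the $0$--$1$ matrix of the relation ``equal or partners''. For any balanced $f$, the matrix $Z=A_f-(qI-\Pi)$ has zero diagonal and zero row sums. Therefore
\[
-2q(qI-\Pi)=2qZ-2qA_f=\sum_g z_gA_g
\]
with integers $z_g$, where $g$ runs over all balanced columns. By symmetry $\sum_gA_g=\lambda(TI-J)$, where $J$ is the all-one matrix and $\lambda$ is a positive integer. Note that $TI-J$ is the correlation of the simplex block.

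Take each column $g$ exactly $N+z_g$ times, where $N=\max|z_g|$. This proves the lemma for $B=N\lambda$, and adding simplex blocks gives all larger $B$. The length is read off from the diagonal.
\end{proof}

The following theorem shows that, in the range that matters here, no set of messages forces more than $o(k)$ check symbols beyond what averaging gives on the sets of Lemma \ref{lem:avg}. Its proof combines hashing by random projections \cite{Cha} with a variant of the Solomon--Stiffler removal of subspaces from simplex codes \cite{SS}.

\begin{theorem}\label{thm:enc}
Fix $0<h\le1$ and $b>0$. Let $k\to\infty$, and let $M\le q^k$ and $n$ be integers with $\log_qM=(h+o(1))k$ and $n=(b+o(1))kM$. Then every $S\subseteq\F_q^k$ of size $M$ has a block of length $n$ with
\[
\Gamma(x,y)\le q\,\dH(x,y)-\frac{(q-1)n}M-qk\Delta(h)+o(k)\qquad\text{for all }x\ne y,
\]
where the error term is uniform in $S$.
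\end{theorem}

\begin{proof}
Fix $0<\eps<\min\{\Delta(h),1/4\}$ and put $R=(\Delta(h)-\eps)k$. Call a pair of distinct messages \emph{close} if $\dH(x,y)\le R-\eps k$. For large $k$ we construct a block of length $n$ with
\begin{equation}\label{eq:goal}
\Gamma(x,y)\le-\frac{(q-1)n}M+O(\eps k)-qk\,\one[x,y\text{ are close}]\qquad(x\ne y),
\end{equation}
where the implied constant depends only on $q$ and $b$. The quantity $q\,\dH(x,y)-qk\Delta(h)$ is always at least $-qk$, and it is at least $-2q\eps k$ for pairs that are not close. Since $\eps$ is arbitrary, \eqref{eq:goal} implies the theorem.

\medskip
\noindent\emph{Step 1: close pairs become positively correlated unit vectors.}
Let $\phi(x)\in\{0,1\}^{qk}$ be obtained by replacing each symbol of $x$ by its indicator vector. Then $\|\phi(x)\|^2=k$ and $\|\phi(x)-\phi(y)\|^2=2\,\dH(x,y)$.

The positive semidefinite matrix $M^{-1}\sum_{x\in S}\phi(x)\phi(x)^{\top}$ has trace $k$. Let $U$ be the span of its eigenvectors with eigenvalue greater than $\sqrt k$, so that $\dim U\le\sqrt k$. Let $z(x)$ be the projection of $\phi(x)$ onto $U^\perp$. Summing the squares of the remaining eigenvalues gives
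\begin{equation}\label{eq:second}
\frac1{M^2}\sum_{x,y\in S}\langle z(x),z(y)\rangle^2\le k^{3/2}.
\end{equation}

We claim that the set $X=\{x\in S:\|z(x)\|^2<R\}$ is small. Cover the ball of radius $\sqrt k$ in $U$ by at most $(1+2\sqrt k)^{\sqrt k}=q^{o(k)}$ unit balls with centres in $U$. Partition $X$ according to a ball containing $\phi(x)-z(x)$. If $X'$ is a nonempty part and $w$ is the centre of its ball, then $\|\phi(x)-w\|^2\le R+1$ on $X'$.

Now $\delta(X')$ equals the mean squared distance of the points $\phi(x)$, $x\in X'$, from their centroid. Hence $\delta(X')\le R+1$. By Lemma \ref{lem:avg}, $|X'|\le q^{h_1k}$ for a constant $h_1<h$. Therefore
\begin{equation}\label{eq:X}
|X|\le Mq^{-\Omega(k)}.
\end{equation}

For $x\in S\setminus X$ let $u(x)=z(x)/\|z(x)\|$, and put $\varrho_{xy}=\langle u(x),u(y)\rangle$. By \eqref{eq:second} and \eqref{eq:X}, the average of $|\varrho_{xy}|$ over $(S\setminus X)^2$ is $o(1)$. On the other hand, a close pair outside $X$ satisfies
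\[
2-2\varrho_{xy}=\|u(x)-u(y)\|^2\le\frac{\|z(x)-z(y)\|^2}{\|z(x)\|\,\|z(y)\|}\le\frac{2(R-\eps k)}R\le2-2\eps,
\]
so $\varrho_{xy}\ge\eps$.

\medskip
\noindent\emph{Step 2: hashes and the choice of constants.}
Cut $\R$ into $q$ intervals of equal Gaussian measure, and let $\psi:\R\to\F_q$ label them. By the Hermite expansion of the indicators of the intervals, two jointly Gaussian standard variables with correlation $\varrho$ get the same label with probability
\[
p(\varrho)=\sum_{j\ge0}\omega_j\varrho^j,\qquad \omega_j\ge0,\quad\sum_j\omega_j=1,\quad\omega_0=1/q.
\]
Here $\omega_1>0$, because one of the intervals is a half-line. Thus $|p(\varrho)-1/q|\le|\varrho|$, and $p(\varrho)\ge\mu/q$ for $\varrho\ge\eps$, where $\mu=1+q\omega_1\eps>1$.

Choose the following constants, in this order.
\begin{enumerate}
\item[(i)] $\eta>0$ such that $(3eq\eta/\eps)^{\eps}\le q^{-4}$.
\item[(ii)] An integer $a\ge2$ such that $\exp(1-\eta\mu^a/2)\le q^{-4}$. Put $T=q^a$.
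\item[(iii)] A multiple $B$ of $q(q-1)$ for which Lemma \ref{lem:trade} holds, and so large that $b_1:=(1-4\eps)(q-1)b/B$ is less than $\eta T$.
\item[(iv)] A positive integer $t$ with $\eta T<tb_1<3\eta T$. Put $K=T^t$.
\end{enumerate}
Let
\[
m=\left\lfloor\frac{(1-4\eps)(q-1)n}{BM}\right\rfloor=(b_1+o(1))k .
\]
Then $\eta k\le mt/T\le3\eta k$ for large $k$.

A \emph{hash} is the following random map $f:S\to\F_q^a$. Draw independent standard Gaussian vectors $g_1,\dots,g_a\in\R^{qk}$. Send $x\notin X$ to $(\psi(\langle g_i,u(x)\rangle))_{i\le a}$, and send $X$ to $0$. Then apply an independent uniformly random permutation of $\F_q^a$.

A close pair outside $X$ gets equal values with probability at least $\mu^a/T$. Because of the permutation, any pair gets values that are partners with probability at most $(q-1)/(T-1)\le q/T$.

\medskip
\noindent\emph{Step 3: a good family of hashes.}
Take $mt$ independent hashes, arranged in $m$ \emph{rounds} of $t$ hashes each. We show that the following hold together with positive probability.
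\begin{enumerate}
\item[(H1)] Every pair is sent to partners by at most $\eps k$ hashes.
\item[(H2)] Every close pair outside $X$ gets equal values under at least $k$ hashes.
\item[(H3)] For every round $(f_1,\dots,f_t)$, all fibres of the map $v=(f_1,\dots,f_t):S\to\F_q^{at}$ have size at most $(1+\eps)M/K$.
\end{enumerate}

For a given pair, the count in (H1) is binomial with mean at most $3q\eta k$. It exceeds $\eps k$ with probability at most $(3eq\eta/\eps)^{\eps k}\le q^{-4k}$. The count $Y$ in (H2) is binomial with mean at least $\eta\mu^ak$, so
\[
\Pr(Y\le k)\le e^k\,\mathbb E\,e^{-Y}\le\exp(k-\eta\mu^ak/2)\le q^{-4k}.
\]
There are fewer than $q^{2k}$ pairs. Hence (H1) or (H2) fails with probability at most $2q^{-2k}$.

For one round, let $\nu_w$ be the proportion of $S\setminus X$ that $v$ sends to $w\in\F_q^{at}$. By Step 1,
\[
\mathbb E\sum_w\Bigl(\nu_w-\frac1K\Bigr)^2=\frac1{|S\setminus X|^2}\sum_{x,y\in S\setminus X}\bigl(p(\varrho_{xy})^{at}-q^{-at}\bigr)=o(1),
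\]
since each summand has absolute value at most $at|\varrho_{xy}|$. As $K$ is constant and $|X|=o(M)$, the round satisfies (H3) with probability $1-o(1)$.

The $m=O(k)$ rounds are independent, so (H3) holds with probability $e^{-o(k)}$. For large $k$ this exceeds $2q^{-2k}$. Fix hashes satisfying (H1), (H2) and (H3).

\medskip
\noindent\emph{Step 4: one block for each round.}
By (P1), there is a prime $P\equiv1\pmod q$ between $(1+\eps)M/K$ and $(1+2\eps)M/K$. For a round $v=(f_1,\dots,f_t)$, juxtapose
\begin{itemize}
\item $B/(q(q-1))$ copies of the block of Lemma \ref{lem:fibre} for $v$, and
\item $B$ copies of the simplex block on $\F_q^{at}$, evaluated at $v(x)$.
\end{itemize}
For $x\ne y$ the correlation is
\[
-BK\,\one[v(x)=v(y)]+B\bigl(K\,\one[v(x)=v(y)]-1\bigr)=-B.
\]
The length is at most $BK(P+1)/(q-1)\le(1+3\eps)BM/(q-1)$.

For each $i\le t$, the linear forms that involve only the $i$th group of $a$ coordinates make up a simplex block on $\F_q^a$, evaluated at $f_i(x)$. These $t$ sets of columns are disjoint. For every $i$, replace the $B$ copies of the $i$th set by $G(f_i(x))$, with $G$ from Lemma \ref{lem:trade}. This does not increase the length.

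The $m$ rounds together have length at most $(1-4\eps)(1+3\eps)n\le(1-\eps)n$. For $x\ne y$ their correlation is
\[
-mB-2q(q-1)\,\#\{f:f(x)=f(y)\}+2q\,\#\{f:f(x),f(y)\text{ are partners}\},
\]
where $f$ runs over the $mt$ hashes. By (H1) and the choice of $m$, this is at most $-(q-1)n/M+O(\eps k)$. By (H2), the bound improves by at least $qk$ for close pairs outside $X$.

\medskip
\noindent\emph{Step 5: pairs that meet $X$.}
We add a block of length $O(M)$ whose correlation is at most $0$ on all distinct pairs, and at most $-qk$ on those that meet $X$. It uses the familiar fact that a nondegenerate quadratic form is far from suitable affine functions.

Let $j$ be least with $q^j\ge qk$, and put $L=q^{2j}=O(k^2)$. Split $S\setminus X$ into $L$ classes of size at most $\lceil M/L\rceil$, indexed by $(\alpha,\alpha')\in\F_q^j\times\F_q^j$. Regard $X$ as one more class. By \eqref{eq:X}, it has size at most $M/L$.

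Give the classes distinct labels in $\F_q^{2j+1}$, and apply Lemma \ref{lem:fibre} with a prime between $\lceil M/L\rceil$ and $2M/L$. The resulting block has length at most $2q^2M$. Its correlation is $0$ between classes and $-q^2(q-1)L$ on distinct elements of a class.

Append $L$ columns indexed by $(\xi,\xi')\in\F_q^j\times\F_q^j$. In column $(\xi,\xi')$ give $X$ the symbol $\xi\cdot\xi'$, and give the class $(\alpha,\alpha')$ the symbol
\[
\alpha\cdot\xi+\alpha'\cdot\xi'-\alpha\cdot\alpha'+1 .
\]
There are three kinds of pairs.
\begin{itemize}
\item Two different classes outside $X$ have different linear parts, so their correlation remains $0$.
\item The class $(\alpha,\alpha')$ agrees with $X$ exactly when $(\xi-\alpha')\cdot(\xi'-\alpha)=1$. This equation has $(q^j-1)q^{j-1}$ solutions, so the correlation is $-q^j\le-qk$.
\item Two distinct elements of one class, possibly $X$, have total correlation $(q-1)L-q^2(q-1)L\le-qk$.
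\end{itemize}

\medskip
\noindent\emph{Step 6: the remaining columns.}
Steps 4 and 5 use at most $(1-\eps)n+O(M)$ columns. For large $k$, the number still missing lies between $\eps n/2$ and $n$, and so it has order $M\log M$. Lemma \ref{lem:fill} supplies a block of exactly this length with correlation at most $C_0$ off the diagonal. Adding the three correlations gives \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By compactness and the continuity of $F_q$, it is enough to treat sequences with $d\to\infty$, $\ell/k\to h\in[0,1]$ and $s/\ell\to\gamma\in[0,q-1]$. We must show that
\begin{equation}\label{eq:limit}
\frac{qd}{\ell\,W_q(k,d)}\longrightarrow\max\{0,\gamma-F_q(h)\}.
\end{equation}

Suppose first that $h>0$. Fix $\beta>0$ and let $M=\lfloor qd/(\beta\ell)\rfloor$. For large $d$ we have $M\le d\le q^k$. Moreover $\log_qM=(h+o(1))k$, and
\[
\frac{qd}M=(\beta+o(1))\ell,\qquad qk\Delta(h)=(F_q(h)+o(1))\ell,\qquad\sigma=(\gamma+o(1))\ell .
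\]

If $\beta<\gamma-F_q(h)$, the set of size $M$ from Lemma \ref{lem:avg} is a witness by Lemma \ref{lem:crit}(b). The left side of \eqref{eq:limit} is then eventually at least $\beta$.

If $\beta>\gamma-F_q(h)$, apply Theorem \ref{thm:enc} with $n=r_0$ and $b=\beta h/(q-1)$. For large $d$, every set of $M$ messages has a block of length $r_0$ with
\[
\Gamma(x,y)\le q\,\dH(x,y)-(\beta+F_q(h)-o(1))\ell\le q\,\dH(x,y)-\sigma\qquad(x\ne y).
\]
Lemma \ref{lem:crit}(a) gives $W_q(k,d)>M$, so the left side of \eqref{eq:limit} is eventually at most $\beta$. This proves \eqref{eq:limit} for $h>0$.

If $h=0$, then for each fixed $h'\in(0,1]$ we eventually have
\[
W_q(d)\le W_q(k,d)\le W_q(\lceil\ell/h'\rceil,d).
\]
Use Theorem \ref{thm:free} on the left and the case just proved on the right, and let $h'\to0$.
\end{proof}

\begin{corollary}\label{cor:threshold}
Let $\kappa_q>1$ be the solution of $F_q(1/\kappa_q)=(q-1)/2$. There is a set of distances of natural density one along which the following holds, for each fixed $\kappa\ge1$ and $k=\lceil\kappa\log_qd\rceil$:
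\[
\frac{W_q(k,d)\,\log_qd}{d}\longrightarrow
\begin{cases}
\dfrac{q}{(q-1)/2-F_q(1/\kappa)}&\text{if }\kappa>\kappa_q,\\[2ex]
\infty&\text{if }\kappa\le\kappa_q .
\end{cases}
\]
For $q=2$ we have $\kappa_2=1/H_2(\tau)\approx11.25$, where $\tau\in(0,1/2)$ solves $H_2(\tau)=8\tau(1-\tau)$.
\end{corollary}

\begin{proof}
By Chebyshev's inequality, $s=((q-1)/2+o(1))\ell$ along a set of density one. Apply Theorem \ref{thm:main}.
\end{proof}

\begin{remark}
For $1<\kappa\le\kappa_q$ the divergence is not caused by a failure of the Griesmer bound. This follows from the standard linear programming argument \cite{DGS}, which we recall.

Take $k=\lceil\ell+2\log_q\ell\rceil$, and suppose that $M$ messages do not form a witness. Their codewords give $M$ unit vectors in dimension $N=(q-1)(k+r_0)$, with pairwise inner products at most $j/N$, where $j=qk$. For large $d$ we have $N\ge2j^2$.

Sum $(t-j/N)(t+1/j)^2$ over all $M^2$ inner products $t$. Only the diagonal terms can be positive, so the sum is at most $4M$. Since $\sum t\ge0$, $\sum t^3\ge0$ and $\sum t^2\ge M^2/N$, it is at least $M^2/(2jN)$. Hence $M\le8jN=O(d\log d)$, which is less than $q^k$.

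Thus $W_q(k,d)=O(d\log d)$ for all $k\ge\ell+2\log_q\ell$ and large $d$. For $1<\kappa\le\kappa_q$ and almost all $d$, the number $W_q(k,d)$ is therefore finite but of larger order than $d/\log d$. We have not determined its order in this range.
\end{remark}

\end{document}
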